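\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\GTL}{\texttt{GreedyTL}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\emph{#1.}}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem*{algdef}{GreedyTL-$s$}
\newtheorem*{normdef}{Candidate Norm}

\title{Randomized Greedy Source Selection as an Elastic Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the randomized transfer learning algorithm of Kuzborskij, Orabona and Caputo, which at each of $k$ steps adds to a ridge regression the best of $s=59$ sources drawn at random from a pool of $n$.
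It was proposed as an approximation of exhaustive search. We ask which problem it solves in its own right.
For every pool, however correlated, and every $s$, we show that its expected objective equals the value of an elastic net with penalty $\frac1k\|w\|_1^2+(1+\frac{n}{ks})\|w\|_2^2$, up to factors that depend only on the ridge parameter.
On every instance it is within such a factor of any algorithm that reads as many sources from a shuffled pool and keeps as many.
For large nondegenerate pools we also find the exact limit of the predictor, a minimum-norm interpolant that depends on $s$ but not on the ridge parameter.
The constant in our upper bound is $\pi^2/4$, and it is optimal. In particular, it replaces the constant $4$ in the oracle inequality of Barron, Cohen, Dahmen and DeVore for the orthogonal greedy algorithm.
\end{abstract}

\section{Introduction}

A learner with few examples of a new task often has access to thousands of classifiers trained on other tasks.
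Kuzborskij, Orabona and Caputo~\cite{koc} proposed to select and combine such source hypotheses by $L2$-regularized forward regression, an algorithm they called \GTL.
To remove the cost of scanning the pool, they introduced the variant \GTL-59, which examines only $59$ random candidates per step.
In their experiments, with up to about $5000$ sources and features, it was as accurate as the exhaustive version.

The justification for this variant is that the best of $59$ draws lies in the top $5\%$ of the pool with probability $0.95$~\cite{smola}.
This controls the rank of one choice, and says nothing about the final objective.
Indeed, if a large pool contains a single useful source, the algorithm will probably never see it.
So \GTL-59 does not, in general, approximate the subset selection problem from which it was derived.

Our goal is to identify the problem that it does solve.
We show that the number $s$ of candidates acts as a regularization parameter.
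It defines a norm $\Omega_s$ between $L2$ and $L1$, and least squares penalized by this norm bounds the expected objective \emph{from above and from below, on every instance}.
Up to constants, the whole effect of sampling candidates is to multiply the ridge part of an elastic net penalty by $1+n/(ks)$.
This tells us when $59$ candidates suffice and how much is lost when they do not.
In a large-pool limit the description becomes exact, and the predictor converges to the interpolant of least $\Omega_s$ norm.
The upper bound rests on an identity for orthogonal projections, which yields optimal constants and improves the classical guarantee even for exhaustive search.

After discussing earlier work (Section~\ref{sec:related}), we define the algorithm and its norm (Section~\ref{sec:setup}).
Section~\ref{sec:main} states the results and Section~\ref{sec:examples} evaluates them on three pools. Proofs are in the appendix.

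\section{Related Work}
\label{sec:related}

Exhaustive forward regression is usually compared with the best subset of size $k$, under spectral conditions~\cite{daskempe,xiedeng}.
For the closely related trace criterion of Bayesian design, Mussmann~\cite{mussmann} recently proved a ratio that depends only on the largest leverage, which corresponds here to the inverse of the ridge parameter.
Stochastic greedy algorithms~\cite{lazier,khanna} retain best-subset guarantees with about $(n/k)\log(1/\epsilon)$ candidates per step, so that in total they read most of the pool.
Our results cover every $s$, including the regime $ks\ll n$.

A second line of work compares greedy algorithms with $L1$-bounded predictors~\cite{devore}.
For unit-norm columns, Barron \emph{et al.}~\cite[Theorem 2.3]{bcdd} showed that the squared residual of the orthogonal greedy algorithm after $k$ steps is at most $\|y-Zw\|^2+4\|w\|_1^2/k$ for every $w$.
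Convergence rates with subsampled candidates are known for the Frank--Wolfe method~\cite{kerdreux} and for boosting~\cite{lu}.
Closest to our upper bound are Lu and Mazumder~\cite{lu}, from whom we take the idea of measuring the gradient by its expected maximum over a random set.
They use the mean of this maximum, while we use its root mean square.
The resulting dual norm is smaller: for $s=1$ it is $\sqrt n\|w\|_2$ rather than $n\|w\|_\infty$.
This is the choice for which we obtain a lower bound on every instance.

Randomization has also been studied as implicit regularization.
Averaging least squares fits over non-adaptive random subsets behaves like ridge regression~\cite{mentch,lejeune}.
Mentch and Zhou~\cite{mentch} also examined randomized forward selection empirically.
Chen \emph{et al.}~\cite{chen} computed its ensemble average for orthogonal designs without a ridge term, and left general correlated designs open.
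They found weights that depend on ranks, and noted that these differ from the coefficients of the elastic net~\cite{zou}.
Our findings agree with this: the comparison with the elastic net concerns objective values, and our exact limit is again rank-based.

Finally, we borrow several tools.
The Cauchy--Schwarz step in our lower bound is the one behind the $k$-support norm~\cite{argyriou}.
For a single step, our constraints on selection probabilities are Border's inequalities from auction theory~\cite{border}.
Our limit theorem is in the spirit of convergence results for sequential experimental design~\cite{wynn,pronzato}, and like~\cite{mussmann} it tracks the reciprocal of the objective.

\section{Source Selection from Random Candidates}
\label{sec:setup}

\noindent\textbf{\emph{Definitions.}}
We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$.
The \emph{pool} is a matrix $Z=[z_1,\dots,z_n]\in\R^{m\times n}$, whose columns hold the values of the sources and features on the $m$ training examples. The labels form a vector $y\in\R^m$.
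We absorb a factor $1/\sqrt m$ into both and assume $\|z_i\|\le1$, which covers the unit-variance normalization of~\cite{koc}.
For $\lambda\ge0$, the regularized empirical risk and the value of a subset $S$ are
\[
J(w):=\|y-Zw\|^2+\lambda\|w\|^2,\qquad F(S):=\min_{\supp(w)\subseteq S}J(w).
\]

\begin{algdef}
Given $k,s\in[n]$, start from $S_0=\varnothing$.
For $t=1,\dots,k$, draw a uniformly random subset $C_t$ of $[n]\setminus S_{t-1}$ of size $\min\{s,n-t+1\}$.
Choose $i_t\in C_t$ minimizing $F(S_{t-1}\cup\{i_t\})$, with ties broken arbitrarily, and set $S_t=S_{t-1}\cup\{i_t\}$.
Return a minimizer $\hat w$ of $J$ supported on $S_k$.
\end{algdef}

We write $F_k:=F(S_k)=J(\hat w)$. The data are fixed, and $\E F_k$ is an average over the candidates. The case $s=n$ is \GTL.

\head{The Norm of the Algorithm}
Our results are expressed through the following pair of dual norms.

\begin{normdef}
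Let $C$ be a uniformly random subset of $[n]$ of size $s$. For $g,w\in\R^n$, put
\[
\|g\|_{(s)}:=\Big(\E\max_{i\in C}g_i^2\Big)^{1/2},\qquad
\Omega_s(w):=\max\big\{\ip wg:\ \|g\|_{(s)}\le1\big\}.
\]
\end{normdef}

At the two extremes, $\Omega_1(w)=\sqrt n\|w\|$ and $\Omega_n(w)=\|w\|_1$. In between, $\Omega_s^2$ is an elastic net penalty up to a factor of two.

\begin{prop}
\label{prop:norm}
For all $w$, \ $\max\big\{\|w\|_1^2,\ \frac ns\|w\|^2\big\}\le\Omega_s(w)^2\le\|w\|_1^2+\frac ns\|w\|^2$.
\end{prop}

\section{Theoretical Guarantees for GreedyTL-$s$}
\label{sec:main}

\noindent\textbf{\emph{A Two-Sided Bound.}}
We begin with the main result. It makes no assumption on the correlations in the pool.

\begin{theorem}
\label{thm:main}
For all $Z$, $y$, $\lambda\ge0$ and $k,s\in[n]$, the average output $\bar w:=\E\hat w$ satisfies
\begin{equation}
\label{eq:lower}
\E F_k\ \ge\ \|y-Z\bar w\|^2+\lambda\max\Big\{\|\bar w\|^2,\ \frac{\Omega_s(\bar w)^2}{k}\Big\}.
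\end{equation}
Conversely, for every $w\in\R^n$ and every $\alpha\in(0,\pi/2]$,
\begin{equation}
\label{eq:upper}
\sin^2\!\alpha\cdot\E F_k\ \le\ J(w)+\alpha^2\,\frac{(1+\lambda)\,\Omega_s(w)^2}{k}.
\end{equation}
\end{theorem}

Taking $\alpha=\pi/2$ and applying Proposition~\ref{prop:norm} to both bounds answers our question.

\begin{cor}
\label{cor:enet}
Define the elastic net value
\[
V(\mu):=\min_{w\in\R^n}\Big\{\|y-Zw\|^2+\mu\Big[\frac{\|w\|_1^2}{k}+\Big(1+\frac{n}{ks}\Big)\|w\|^2\Big]\Big\}.
\]
Then
\[
V\Big(\frac\lambda3\Big)\ \le\ \E F_k\ \le\ V\Big(\frac{\pi^2}{4}(1+\lambda)\Big).
\]
\end{cor}

Since $V(c\mu)\le cV(\mu)$ for $c\ge1$, the two sides are within a factor $\frac{3\pi^2}{4}(1+1/\lambda)$ of each other.
For $\lambda=1$, for instance, $\frac13V(1)\le\E F_k\le5V(1)$.

To see what this means, fix $\lambda>0$ and note that $s$ enters only through the term $\frac{n}{ks}\|w\|^2$.
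This term is dominated by the others in two cases.
One is $ks\ge n$, the regime of stochastic greedy algorithms.
The other is $\|w\|_1^2/\|w\|^2\ge n/s$, which says that $w$ is spread over at least a $1/s$ fraction of the pool.
Such a $w$ may have far more than $k$ nonzero entries.
Thus a pool with enough redundancy can be searched at a cost independent of its size.
The lower bound gives the converse: $\E F_k$ can be small only if some $w$ fits the labels while keeping $\frac{n}{ks}\|w\|^2$ small.

\head{Optimality of the Constants}
Inequality~\eqref{eq:lower} can hold with equality, as we show in Section~\ref{sec:examples}.
The family~\eqref{eq:upper} cannot be improved at any value of $\alpha$.

\begin{theorem}
\label{thm:sharp}
Let $\alpha\in(0,\pi/2]$ and $0\le c<\alpha^2$. There are $k$ and $s$ for which~\eqref{eq:upper}, with $c$ in place of $\alpha^2$, fails on some pool of unit vectors, for $\lambda=0$ and for all sufficiently small $\lambda>0$.
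The pool can be chosen with $n=s$, or with $n$ arbitrarily large.
\end{theorem}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:sharp} also apply when $i_t$ is the candidate whose inner product with the residual is largest in absolute value.
For $s=n$ and $\lambda=0$ this rule is the orthogonal greedy algorithm, and we obtain
\[
F_k\le\|y-Zw\|^2+\frac{\pi^2}{4}\,\frac{\|w\|_1^2}{k}.
\]
Hence the best constant in~\cite[Theorem 2.3]{bcdd} is $\pi^2/4\approx2.47$.
At the other end of the family, taking $y=Zw$ and $\alpha\to0$ recovers the bound $\|w\|_1^2/k$ of~\cite{devore}.

\head{Comparison with Other Algorithms}
\GTL-$s$ reads at most $ks$ columns and commits to one of them after each batch.
One might expect to do much better by reading all $ks$ first and solving the subset selection problem on them exactly.
The next theorem limits the possible gain, on each instance separately.

\begin{theorem}
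\label{thm:instance}
Let $\lambda>0$. Suppose that the columns are stored in a uniformly random order.
Consider any procedure, with unlimited computation, that reads at most $ks$ of them and returns a vector $v$ supported on at most $k$ of the columns it has read. Then
\[
\E F_k\le\Big(4+\frac2\lambda\Big)\,\E J(v).
\]
\end{theorem}

\head{The Limit Predictor}
So far we have described the objective up to constants. We now describe the predictor exactly, when the training set is fixed and the pool grows.
Fix a test input, and let $a_i\in[-1,1]$ be the prediction of source $i$ on it.
A source is then a point $\zeta_i=(z_i,a_i)$ of the compact set $D:=\{z\in\R^m:\|z\|\le1\}\times[-1,1]$.
If the data are centered, $\R^m$ should be read as the subspace of centered vectors.

Let $P$ be a distribution on $D$, and let $\zeta=(z,a)$ and $\zeta^l=(z^l,a^l)$, $l\le s$, be independent samples from it.
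For $x\in\R^m$ and $w\in L^2(P)$, define
\[
N(x):=\E\max_{l\le s}\ip{z^l}{x}^2,\qquad
\Omega_{s,P}(w):=\sup\Big\{\E[w(\zeta)g(\zeta)]:\ \E\max_{l\le s}g(\zeta^l)^2\le1\Big\}.
\]

\begin{theorem}
\label{thm:limit}
Fix $y\ne0$, $\lambda>0$ and $s$. Assume that the law of $\ip zx$ has no atoms for any $x\neq0$.
\begin{enumerate}
\item[(i)] The function $2\ip xy-N(x)$ has a unique maximizer $x^\star$. Let $\Phi$ be the distribution function of $|\ip z{x^\star}|$. Then
\[
w^\star(\zeta):=s\,\Phi\big(|\ip z{x^\star}|\big)^{s-1}\ip z{x^\star}
\]
is the unique minimizer of $\Omega_{s,P}(w)$ subject to $\E[w(\zeta)z]=y$.
\item[(ii)] Run \GTL-$s$ on pools whose empirical distributions converge weakly to $P$ as $n\to\infty$, with $k\to\infty$ and $k/n\to0$. Then, in probability,
\[
\frac k\lambda F_k\to\Omega_{s,P}(w^\star)^2
\qquad\text{and}\qquad
\sum_{i=1}^n\hat w_ia_i\to\E[w^\star(\zeta)\,a].
\]
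\end{enumerate}
\end{theorem}

The theorem concerns a single run, with no averaging.
The limit prediction is deterministic and does not depend on $\lambda$, so $s$ is the only regularization parameter that survives.
For $s=1$ we recover kernel interpolation, where the weight of a source is linear in $z$.
For larger $s$, the linear score is multiplied by $s$ times the $(s-1)$-th power of its quantile.
When $s=59$, about $95\%$ of the mass of this multiplier lies on the top $5\%$ of the pool.
So the familiar percentile rule reappears, but the ranking is by the solution $x^\star$ of a convex problem, which accounts for the correlations among the sources.

\section{Examples}
\label{sec:examples}

In all three examples $\|y\|=1$ and $\lambda>0$.

\head{Redundant Sources}
Let $r$ columns equal $y$ and let the others be orthogonal to $y$.
The minimizer in Corollary~\ref{cor:enet} is constant on the $r$ copies and zero elsewhere, so
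\[
V(\mu)=\frac{\mu\Delta}{1+\mu\Delta},\qquad \Delta=\frac1k+\frac1r+\frac{n}{ksr}.
\]
With $s=59$, sampling costs only a constant factor once $\max\{k,r\}\ge n/59$.
If $kr\ll n/59$, the expected objective stays close to its initial value $1$.

\head{Noisy Sources}
Let $z_i=\epsilon y+\sqrt{1-\epsilon^2}\,e_i$, where $y,e_1,\dots,e_n$ are orthonormal.
All subsets of size $k$ are equivalent, and $F_k=\big(1+k\epsilon^2/(1-\epsilon^2+\lambda)\big)^{-1}$.
For $\epsilon=1$ this equals $\min_\tau\{(1-\tau)^2+\lambda\tau^2/k\}$. Since $\Omega_s\ge\|\cdot\|_1$, equality holds in~\eqref{eq:lower}.

A constant vector $w$ has $\Omega_s(w)=\|w\|_1$, because $\frac1n\|g\|_1\le\|g\|_{(s)}$.
Over such vectors, the minimum of $J(w)+\mu\,\Omega_s(w)^2/k$ tends to $(1+k\epsilon^2/\mu)^{-1}$ as $n\to\infty$.
Taking $\epsilon$ small shows that an upper bound of this form requires $\mu\ge1+\lambda$, for every $s$.
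The change from $\lambda$ in~\eqref{eq:lower} to $1+\lambda$ in~\eqref{eq:upper} is therefore necessary.

\head{An Isotropic Pool}
Let $z$ be uniform on the unit sphere of $\R^3$, so that $u=\ip zy$ is uniform on $[-1,1]$.
Then $N(x)=\frac{s}{s+2}\|x\|^2$ and $x^\star=\frac{s+2}{s}y$. Theorem~\ref{thm:limit} gives
\[
w^\star=(s+2)\operatorname{sign}(u)\,|u|^s,\qquad \frac k\lambda F_k\to1+\frac2s.
\]
On this pool, \GTL-59 in effect weights each source by the $59$th power of its correlation with the labels.

\section{Conclusions}

We asked which problem is solved by greedy source selection with a fixed number of random candidates.
It is least squares penalized by the candidate norm, which is equivalent to an elastic net.
This holds for the objective on every finite pool, up to factors that depend only on $\lambda$, and exactly for the predictor in a large-pool limit.
The same analysis gives the optimal constant in the oracle inequality for orthogonal greedy approximation.
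Our constant $\pi^2/4$ is optimal over all $s$, and we have not determined the best one for a given $s$, such as $59$.
The exact limit when $k$ is proportional to $n$, and the risk of the limit predictor, also remain open.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
We have $\|g\|_{(s)}^2\le\min\{\|g\|_\infty^2,\frac sn\|g\|^2\}$, which gives the lower bound by duality.
For the upper bound, the Cauchy--Schwarz inequality gives
\[
\ip wg=\frac ns\,\E\sum_{i\in C}w_ig_i\le\frac ns\Big(\E\Big(\sum_{i\in C}|w_i|\Big)^2\Big)^{1/2}\|g\|_{(s)}.
\]
An index belongs to $C$ with probability $s/n$, and two distinct indices with probability at most $(s/n)^2$.
So the expectation on the right is at most $\frac sn\|w\|^2+(\frac sn)^2\|w\|_1^2$.
\end{proof}

Theorem~\ref{thm:main} relies on three lemmas.
Let $p_n(j)$ be the probability that a uniformly random subset of $[n]$ of size $\min\{s,n\}$ meets a fixed set of size $j$.

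\begin{lemma}
\label{lem:count}
Draw $C_1,\dots,C_k$ as in \GTL-$s$, but let $i_t\in C_t$ be chosen by any rule based on $C_t$ and the past. Then
$\E|S_k\cap A|\le k\,p_n(|A|)$ for every $A\subseteq[n]$.
\end{lemma}

\begin{proof}
Fix $s$ and use induction on $k$, simultaneously for all $n\ge k$.
Put $j=|A|$ and $p=p_n(j)$. The claim is immediate if $k=1$, $j=0$ or $p=1$.
Otherwise $s\le n-j$ and $1\le j\le n-1$. With $p^-=p_{n-1}(j-1)$ and $p^+=p_{n-1}(j)$, we have
\[
p=\frac jn\,p^-+\Big(1-\frac jn\Big)p^+,\qquad \frac{j-1}{j}\,p^+\le p^-\le p^+,\qquad p\ge\frac jn.
\]
The identity follows by deleting a random element of $[n]$ before sampling, and the lower bound on $p^-$ by deleting a random element of the set to be met.
These relations imply
\begin{equation}
\label{eq:pfacts}
p^+\le\frac{n}{n-1}\,p\qquad\text{and}\qquad p\,p^-+(1-p)\,p^+\le p.
\end{equation}
Let $q\in[0,p]$ be the probability that $i_1\in A$. Applying the induction hypothesis to the remaining $n-1$ indices,
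\[
\E|S_k\cap A|\le q+(k-1)\big(q\,p^-+(1-q)\,p^+\big).
\]
The right side is affine in $q$. At $q=0$ it is at most $kp$, by the first inequality in~\eqref{eq:pfacts} and $k\le n$.
At $q=p$ it is at most $kp$, by the second.
\end{proof}

\begin{lemma}
\label{lem:mean}
Let $v$ be a random vector in $\R^n$ with $\E\|v\|^2<\infty$, such that $\E|\supp(v)\cap A|\le\kappa\,p_n(|A|)$ for all $A\subseteq[n]$. Then $\Omega_s(\E v)^2\le\kappa\,\E\|v\|^2$.
\end{lemma}

\begin{proof}
Given $g$, let $A_\tau=\{i:g_i^2>\tau\}$. Then
\[
\E\sum_{i\in\supp(v)}g_i^2=\int_0^\infty\E|\supp(v)\cap A_\tau|\,d\tau
\le\kappa\int_0^\infty\Pr\Big(\max_{i\in C}g_i^2>\tau\Big)d\tau=\kappa\|g\|_{(s)}^2.
\]
By the Cauchy--Schwarz inequality, $\ip{\E v}{g}^2\le\kappa\,\E\|v\|^2\,\|g\|_{(s)}^2$.
\end{proof}

The third lemma is the identity behind the upper bound.

\begin{lemma}
\label{lem:identity}
Let $q_1,\dots,q_k$ be mutually orthogonal vectors, each of norm $0$ or $1$. For vectors $f$ and $h$, put
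\[
c_t=\ip f{q_t},\quad \psi_t=\ip h{q_t},\quad r_t=f-\sum_{j\le t}c_jq_j,\quad h_\perp=h-\sum_{j\le k}\psi_jq_j.
\]
Then for all real $b_0,\dots,b_k$ with $b_0=1$,
\begin{multline*}
(1-b_k^2)\|r_k\|^2+\|b_kr_k-h_\perp\|^2+\sum_{t=1}^k(b_tc_t-\psi_t)^2\\
=\|f-h\|^2+\sum_{t=1}^k\Big[2(b_{t-1}-b_t)\ip{r_{t-1}}h-(1-b_t^2)c_t^2\Big].
\end{multline*}
\end{lemma}

\begin{proof}
Since $\ip{r_{t-1}}h=\sum_{j\ge t}c_j\psi_j+\ip{r_k}{h_\perp}$, exchanging the order of summation gives
\[
\sum_{t=1}^k(b_{t-1}-b_t)\ip{r_{t-1}}h=\sum_{t=1}^k(1-b_t)c_t\psi_t+(1-b_k)\ip{r_k}{h_\perp}.
\]
Also, $\|f-h\|^2=\sum_t(c_t-\psi_t)^2+\|r_k-h_\perp\|^2$.
Substitute both into the right side of the claim.
The terms with index $t$ add up to $(b_tc_t-\psi_t)^2$.
The others add up to $\|r_k\|^2-2b_k\ip{r_k}{h_\perp}+\|h_\perp\|^2$, which is the sum of the first two terms on the left.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
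By Jensen's inequality, $\E F_k\ge\|y-Z\bar w\|^2+\lambda\E\|\hat w\|^2$ and $\E\|\hat w\|^2\ge\|\bar w\|^2$.
Lemmas~\ref{lem:count} and~\ref{lem:mean} give $\E\|\hat w\|^2\ge\Omega_s(\bar w)^2/k$. This proves~\eqref{eq:lower}.

For~\eqref{eq:upper}, we write ridge regression as a projection in $\R^{m+n}$.
Let $f=(y,0)$, $\tilde z_i=(z_i,\sqrt\lambda\,e_i)$ and $h=\sum_iw_i\tilde z_i$, where $e_i$ are the standard basis vectors.
Then $\|f-h\|^2=J(w)$, and $F(S)$ is the squared distance from $f$ to the span of $\{\tilde z_i:i\in S\}$.
Obtain $q_1,\dots,q_k$ from $\tilde z_{i_1},\dots,\tilde z_{i_k}$ by the Gram--Schmidt process, with $q_t=0$ if the span does not grow.
In the notation of Lemma~\ref{lem:identity}, $\|r_t\|^2=F(S_t)$ and $c_t^2=F(S_{t-1})-F(S_t)$.

Condition on the first $t-1$ steps, write $\E_t$ for the conditional expectation, and let $g_i=\ip{r_{t-1}}{\tilde z_i}$.
Adding index $i$ lowers $F$ by at least $g_i^2/(1+\lambda)$, because $\|\tilde z_i\|^2\le1+\lambda$.
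Hence $(1+\lambda)c_t^2\ge\max_{i\in C_t}g_i^2$. The same holds if $i_t$ maximizes $|g_i|$ over $C_t$.

Take a uniformly random ordering of $[n]$. Let $C$ consist of its first $s$ elements, and $C_t$ of its first $\min\{s,n-t+1\}$ elements outside $S_{t-1}$.
In this coupling $C\setminus S_{t-1}\subseteq C_t$. Since $g$ vanishes on $S_{t-1}$, we get $(1+\lambda)\E_tc_t^2\ge\|g\|_{(s)}^2$.
With $W:=\sqrt{1+\lambda}\,\Omega_s(w)$, it follows that
\[
\ip{r_{t-1}}h=\ip wg\le W\sqrt{\E_tc_t^2}.
\]
Now choose $b_t=\cos(t\alpha/k)$. The sine is increasing on $[0,\pi/2]$, so $0\le b_{t-1}-b_t\le\frac\alpha k\sin(t\alpha/k)$.
With $\sigma_t:=\sin(t\alpha/k)\sqrt{\E_tc_t^2}$, the conditional expectation of the $t$-th bracket in Lemma~\ref{lem:identity} is at most
\[
\frac{2\alpha W}{k}\sigma_t-\sigma_t^2\le\frac{\alpha^2W^2}{k^2}.
\]
Taking expectations in the lemma and keeping only the first term on its left side gives $\sin^2\!\alpha\cdot\E F_k\le J(w)+\alpha^2W^2/k$.
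\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:enet}]
By Proposition~\ref{prop:norm}, each of $\|w\|_1^2/k$, $\|w\|^2$ and $\frac n{ks}\|w\|^2$ is at most $\max\{\|w\|^2,\Omega_s(w)^2/k\}$.
So~\eqref{eq:lower} gives the lower bound.
The upper bound follows from~\eqref{eq:upper} with $\alpha=\pi/2$, the upper bound of Proposition~\ref{prop:norm}, and $\lambda\le\frac{\pi^2}4(1+\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We first take $\lambda=0$ and exhaustive search. Asymptotic notation refers to $k\to\infty$ with $\alpha$ fixed.
Put $\ell=\lceil\sqrt k\rceil$ and $\omega=\alpha/(k+1+\ell)$. For $1\le t\le k+1$, let $\theta_t=(t+\ell)\omega$ and $c_t=\omega/\sin\theta_t$.
The $c_t$ are strictly decreasing, and $\theta_{k+1}=\alpha$. Define
\[
\psi_t=1-\frac{c_{t+1}}{c_t}\quad(t\le k),\qquad \beta=\cos\alpha+\sqrt\omega,\qquad R=\sqrt{c_{k+1}/\beta},
\]
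and, in $\R^{k+2}$,
\[
y=\sum_{t\le k}c_te_t+Re_{k+1},\qquad h=\sum_{t\le k}\psi_te_t+\beta Re_{k+1},\qquad W=\sqrt{1+\|h\|^2}.
\]
The pool consists of the unit vectors $e_1,\dots,e_k$ and $z_\pm=(h\pm e_{k+2})/W$.
Let $w$ put weight $W/2$ on each of $z_\pm$, so that $Zw=h$ and $\|w\|_1=W$.

Suppose that $e_1,\dots,e_{t-1}$ have been selected. The residual $r$ satisfies
\[
\ip rh=\sum_{j=t}^k(c_j-c_{j+1})+\beta R^2=c_t.
\]
Adding $z_\pm$ lowers $F$ by $c_t^2/(1+\|h'\|^2)<c_t^2$, where $h'\neq0$ is the part of $h$ orthogonal to the selected vectors.
Adding $e_j$, $j\ge t$, lowers it by $c_j^2$. So $e_t$ is the unique best choice.
It also has the largest inner product with $r$, as $\ip r{z_\pm}=c_t/W$. By induction, $F_k=R^2$.

Next we estimate $\|y-h\|^2$. From $\sin\theta\ge2\theta/\pi$ we get
\[
0\le\psi_t=\frac{\sin\theta_{t+1}-\sin\theta_t}{\sin\theta_{t+1}}\le c_{t+1}\le c_t\le\frac{\pi}{2(t+\ell)}.
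\]
Hence $\|h\|^2=\sum_t\psi_t^2+\beta c_{k+1}=O(1/\ell)$, and $W\to1$.
Taylor's formula at $\theta_{t+1}$ gives $\psi_t=\omega\cot\theta_{t+1}+O(\omega^2)$, uniformly in $t$, because $\sin\theta\le\sin\theta_{t+1}$ on $[\theta_t,\theta_{t+1}]$.
Together with $c_t=c_{t+1}+c_t\psi_t$, this yields
\[
c_t-\psi_t=\omega\tan(\theta_{t+1}/2)+O\big((t+\ell)^{-2}\big).
\]
The vector of error terms has norm $O(\ell^{-3/2})=o(\sqrt\omega)$. By convergence of Riemann sums,
\[
\sum_{t\le k}(c_t-\psi_t)^2=\omega\Big(\int_0^\alpha\tan^2\frac\theta2\,d\theta+o(1)\Big)=\omega\Big(2\tan\frac\alpha2-\alpha+o(1)\Big).
\]
Both $\beta$ and $\cos^2\!\alpha/\beta$ tend to $\cos\alpha$, including when $\alpha=\pi/2$. Therefore
\[
\big(\sin^2\!\alpha-(1-\beta)^2\big)R^2=\Big(2-\beta-\frac{\cos^2\alpha}{\beta}\Big)\frac{\omega}{\sin\alpha}=\omega\Big(2\tan\frac\alpha2+o(1)\Big).
\]
Subtracting the last two displays gives $\sin^2\!\alpha\cdot R^2-\|y-h\|^2=(\alpha^2+o(1))/k$. So we can fix $k$ with
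\begin{equation}
\label{eq:strict}
\sin^2\!\alpha\cdot R^2>\|y-h\|^2+cW^2/k.
\end{equation}

Now replace every column by $M$ copies, and take $s=L(k+2)$ with $L\le M$.
As long as the algorithm has selected copies of $e_1,\dots,e_{t-1}$, the set $C_t$ misses all copies of $e_t$ with probability at most $e^{-L}$.
Hence $\E F_k\ge(1-ke^{-L})R^2$.
Spreading $w$ evenly over the $2M$ copies of $z_\pm$ gives $\Omega_s(w)^2\le W^2(1+\frac1{2L})$, by Proposition~\ref{prop:norm}.
For large $L$, inequality~\eqref{eq:strict} therefore yields the claimed failure for every $M\ge L$. The choice $M=L$ has $n=s$.

Finally, fix such a pool. For each $S$, the value $F(S)$ and the residual are continuous as $\lambda\downarrow0$.
All comparisons between distinct vectors above were strict, so the failure persists for small $\lambda>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
We may assume that $\E J(v)<\infty$ and, by adding unused reads, that exactly $\min\{ks,n\}$ distinct columns are read.
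Given the past, each new read reveals a uniformly random unread column.
So each column is read with probability at most $ks/n$, and for $|A|=j$,
\[
\E|\supp(v)\cap A|\le k\min\Big\{1,\frac{sj}n\Big\}\le\frac{e}{e-1}\,k\,p_n(j).
\]
The last step uses $p_n(j)\ge1-e^{-sj/n}\ge(1-1/e)\min\{1,sj/n\}$, an estimate familiar from~\cite{lazier}.
By Lemma~\ref{lem:mean},
\[
\frac{\Omega_s(\E v)^2}{k}\le\frac e{e-1}\,\E\|v\|^2\le\frac{e}{e-1}\,\frac{\E J(v)}{\lambda}.
\]
Apply~\eqref{eq:upper} with $w=\E v$ and $\alpha=\pi/4$.
Since $J(\E v)\le\E J(v)$ and $\frac{\pi^2}{16}\cdot\frac e{e-1}<1$, we obtain $\frac12\E F_k\le(2+1/\lambda)\,\E J(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(i)]
Let $\nu:=\min_{\|x\|=1}\E\min_l\ip{z^l}x^2$. It is positive, by compactness and the absence of atoms.
We have $N(x)\ge\nu\|x\|^2$. Applying the parallelogram identity inside the maximum gives
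\[
N\Big(\frac{x+x'}2\Big)\le\frac{N(x)+N(x')}2-\frac\nu4\|x-x'\|^2.
\]
So the maximizer $x^\star$ exists and is unique, and $x^\star\ne0$ because $y\neq0$.
Let $B$ be the maximum value. Optimizing over multiples of a vector shows that
\begin{equation}
\label{eq:B}
\ip{x^\star}y=N(x^\star)=B,\qquad \ip xy^2\le B\,N(x)\quad\text{for all }x.
\end{equation}

Put $g^\star(\zeta)=\ip z{x^\star}$. The index $L$ that maximizes $|g^\star(\zeta^l)|$ is almost surely unique, and $\zeta^L$ has density $s\,\Phi(|g^\star|)^{s-1}$ with respect to $P$.
Hence, for every $g\in L^2(P)$,
\begin{equation}
\label{eq:winner}
\E[w^\star(\zeta)g(\zeta)]=\E[g^\star(\zeta^L)g(\zeta^L)]
=\frac12\,\frac{d}{d\tau}\Big|_{\tau=0}\E\max_l\,(g^\star+\tau g)(\zeta^l)^2,
\end{equation}
where the second equality follows by dominated convergence.
For linear $g$, the optimality of $x^\star$ turns~\eqref{eq:winner} into $\E[w^\star(\zeta)z]=y$.
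The first equality in~\eqref{eq:winner} and the Cauchy--Schwarz inequality give $\Omega_{s,P}(w^\star)^2\le B$.
Any feasible $w$ satisfies $B=\E[wg^\star]\le\Omega_{s,P}(w)\sqrt B$.
So $w^\star$ is a minimizer, and $\Omega_{s,P}(w^\star)^2=B$.

If $w$ is any minimizer, then $2\E[w(g^\star+\tau g)]\le B+\E\max_l(g^\star+\tau g)(\zeta^l)^2$ for all $\tau$, with equality at $\tau=0$.
Differentiating and using~\eqref{eq:winner} gives $\E[wg]=\E[w^\star g]$ for all $g$. Thus $w=w^\star$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(ii)]
We keep the notation of part (i). Let $\xi_t\in D^s$ list the candidates of step $t$ in random order, and let $P_n$ be the empirical distribution of the pool.
We write $o_P(k)$ for a term which, divided by $k$, tends to zero in probability, uniformly over $t\le k$.

\emph{Step 1: a law of large numbers.}
Let $K$ be a compact metric space, let $\phi$ be continuous on $D^s\times K$, and put $\bar\phi(v)=\int\phi(\cdot,v)\,dP^{\otimes s}$.
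If each $v_j\in K$ is determined before step $j$, then
\begin{equation}
\label{eq:lln}
\sum_{j\le t}\phi(\xi_j,v_j)=\sum_{j\le t}\bar\phi(v_j)+o_P(k).
\end{equation}
Indeed, given the past, $\xi_j$ is distributed as $s$ independent draws from the pool, conditioned on their indices being distinct and unselected.
Its law is thus within $s(k+s)/n\to0$ of $P_n^{\otimes s}$ in total variation.
Moreover, $\int\phi(\cdot,v)\,dP_n^{\otimes s}\to\bar\phi(v)$ uniformly in $v$, by weak convergence and uniform continuity.
What remains is a martingale with bounded increments, whose maximum is $O_P(\sqrt k)$ by Doob's inequality.
For constant sequences $v_j=v$, a finite net shows that~\eqref{eq:lln} holds uniformly in $v\in K$.

\emph{Step 2: the objective.}
Define
\[
A_t=\lambda I+\sum_{j\le t}z_{i_j}z_{i_j}\tp,\qquad \gamma_t=\frac1{y\tp A_t^{-1}y},\qquad u_t=\gamma_tA_t^{-1}y.
\]
The dual form of ridge regression gives $F(S_t)=\lambda/\gamma_t$, and $\hat w_i=\ip{z_i}{u_k}/\gamma_k$ for $i\in S_k$.
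The value $\ip{z_{i_j}}x^2$ lies between the minimum and the maximum of $\ip{z_i}x^2$ over $C_j$.
So~\eqref{eq:lln} gives, uniformly over unit vectors $x$,
\begin{equation}
\label{eq:A}
t\nu-o_P(k)\le x\tp A_tx\le tN(x)+o_P(k).
\end{equation}
Fix $\epsilon>0$. By~\eqref{eq:A}, $\|A_t^{-1}\|\to0$ in probability, uniformly over $\epsilon k\le t\le k$.
The Sherman--Morrison formula and $\gamma_t\ge\gamma_{t-1}$ give
\begin{equation}
\label{eq:score}
\gamma_t-\gamma_{t-1}\ge\gamma_{t-1}^2\Big(\frac1{\gamma_{t-1}}-\frac1{\gamma_t}\Big)
=\max_{i\in C_t}\frac{\ip{z_i}{u_{t-1}}^2}{1+z_i\tp A_{t-1}^{-1}z_i},
\end{equation}
and the maximum is attained at $i_t$.

Since $\ip{u_{t-1}}y=1$, \eqref{eq:B} implies $N(u_{t-1})\ge1/B$.
Let $v_t=u_{t-1}/\|u_{t-1}\|$, and let $\phi(\xi,v)=\max_l\ip{z^l}v^2/N(v)$ for unit $v$, so that $\bar\phi=1$. Then
\[
\gamma_t-\gamma_{t-1}\ge\frac{\phi(\xi_t,v_t)}{B\,(1+\|A_{t-1}^{-1}\|)}.
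\]
Summing over the steps after $\epsilon k+1$ and using~\eqref{eq:lln} gives $\gamma_t\ge(t-\epsilon k)/B-o_P(k)$.
As $\epsilon$ is arbitrary, $\gamma_t\ge t/B-o_P(k)$.
On the other hand, $u^\star:=x^\star/B$ satisfies $\ip{u^\star}y=1$ and $N(u^\star)=1/B$. By~\eqref{eq:A},
\[
0\le(u^\star-u_t)\tp A_t(u^\star-u_t)=(u^\star)\tp A_tu^\star-\gamma_t\le t/B-\gamma_t+o_P(k).
\]
It follows that $\gamma_t=t/B+o_P(k)$. In particular $kF_k/\lambda=k/\gamma_k\to B$, which is the first claim.
It also follows that the quadratic form above is $o_P(k)$.
By the lower bound in~\eqref{eq:A}, $u_t\to u^\star$ in probability, uniformly over $\epsilon k\le t\le k$.

\emph{Step 3: the prediction.}
For $\xi\in D^s$, let $\delta(\xi)$ be the gap between the two largest values of $\ip{z^l}{u^\star}^2$.
For $\eta>0$ put $\chi(\xi)=\min\{1,(\delta(\xi)/\eta-1)_+\}$, with $\chi=1$ if $s=1$.
Both $\chi$ and $G(\xi):=\chi(\xi)\,a^Lz^L$ are continuous, since $\chi$ vanishes near ties.

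By Step 2, the scores in~\eqref{eq:score} differ from $\ip{z_i}{u^\star}^2$ by less than $\eta/2$ for all $t>\epsilon k+1$, with probability tending to one.
On this event the algorithm selects candidate $L$ at every such step with $\chi(\xi_t)>0$. Consequently,
\[
\Big\|\sum_{t\le k}a_{i_t}z_{i_t}-\sum_{t\le k}G(\xi_t)\Big\|\le2(\epsilon k+1)+\sum_{t\le k}\big(1-\chi(\xi_t)\big).
\]
Apply~\eqref{eq:lln} to $G$ and $\chi$, and then let $\epsilon,\eta\to0$.
Since $\delta>0$ almost surely under $P^{\otimes s}$, we obtain $\frac1k\sum_{t\le k}a_{i_t}z_{i_t}\to\E[a^Lz^L]$ in probability.
Finally, $ku_k/\gamma_k\to Bu^\star=x^\star$, so~\eqref{eq:winner} gives
\[
\sum_{i=1}^n\hat w_ia_i=\Big\langle\frac1k\sum_{t\le k}a_{i_t}z_{i_t},\ \frac{ku_k}{\gamma_k}\Big\rangle\to\E\big[a^L\ip{z^L}{x^\star}\big]=\E[w^\star(\zeta)\,a].\qedhere
\]
\end{proof}

\end{document}
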